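# Pre-training Bayesian Optimization on Polylogarithmically Many Densely Observed Tasks with a Stationary Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-training fits a Gaussian process (GP) prior to earlier tasks and uses it for Bayesian optimization (BO) on a new task. The published nonparametric regret guarantees require more training functions than BO iterations, although in practice the method works with far fewer. We show that stationarity removes this requirement, with no parametric form for the mean or the kernel. Our benchmark is the Bayes-optimal $T$-step policy that knows the true prior. We match its expected regret up to $\varepsilon w$ and a small failure term, where $w$ is the expected maximum of the centered process.

On a box of fixed dimension $d$, order $\varepsilon^{-2}\log^d T$ training functions suffice, up to logarithmic factors in the other parameters. This assumes Hölder sample paths, a known noise level, and training functions observed densely on a slightly larger box. On a finite abelian group of size $M$, order $\varepsilon^{-2}\log(M/\varepsilon)$ exactly observed training functions suffice for all horizons at once, at a fixed failure probability.

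So few tasks cannot in general identify the prior in KL divergence or total variation. We instead compute a random *padding function* from the training data and add it to the objective, so that the padded objective follows the pre-trained prior. Expected-regret bounds for a known prior then transfer with the same additive loss. Without stationarity, $\Omega(T)$ training functions can be necessary.

## 1 Introduction

Bayesian optimization (BO) chooses expensive evaluations by reasoning with a prior, usually a Gaussian process (GP). Good priors are hard to write down, so it is attractive to learn them from related tasks. Wang et al. (2024) developed this idea into the HyperBO framework. They minimize a KL divergence between the task distribution and a GP model, freeze the model, and run BO with it.

Tasks are the scarce resource here. A new task has to be designed and implemented, whereas another datapoint on an old task only costs another run. The regret bound for HyperBO asks for $N>T$ training functions to support $T$ iterations, on a finite domain with fewer than $N$ inputs. Yet its experiments succeed with at most 23 training tasks and 100 iterations. Wang et al. (2024, §6.3.2) suggest an informal reason why few tasks can be enough: with a stationary kernel, different parts of one function can play the role of different functions. They leave continuous domains open.

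We make this suggestion into a theorem. The natural proof would show that the learned prior is close to the truth and then apply a sensitivity bound. That proof cannot work. A general stationary kernel has an unknown variance at every frequency. Each training function reveals one sample per frequency, and $T$ queries can involve $T$ frequencies. The resulting error in total variation stays bounded away from zero until $N$ is of order $T$ (Proposition 8).

Our approach changes the objective as well as the prior. Pre-training outputs a slightly inflated prior $\mathcal{GP}(\hat\mu,\hat k)$ and a random function $g$ whose covariance is the *unknown* difference between $\hat k$ and the true kernel. BO is then run on $f+g$, for which the pre-trained prior is correct. The main step is to sample $g$ with exponentially small error from data that determine its covariance only roughly.

Our contributions are as follows.

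1. **Near-Bayes-optimal regret on continuous domains** (Theorem 6). In fixed dimension, polylogarithmically many training functions suffice for stationary kernels with Hölder paths. The noise level is known, and each training function is observed at polynomially many well-spread inputs on a slightly enlarged box. The inputs need not match across tasks.
2. **A horizon-free guarantee on groups** (Theorem 5). For stationary kernels on periodic grids, hypercubes and other finite abelian groups, the number of exactly observed training functions is logarithmic in the domain size. It does not depend on $T$ or on the noise level.
3. **A reduction to the known-prior problem** (§4 and §5.1). In both settings, any BO algorithm sees a history that is close in total variation to one generated by its own prior. No calibration error accumulates over the iterations beyond this single bound.
4. **Lower bounds** (Proposition 8). These show, on finite domains, what fails without padding, without stationarity, or without the enlarged training domain.

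We review related work in §2 and formulate the problem in §3. We describe pre-training in §4, state the regret guarantees in §5, and discuss limitations in §6. The longer proofs are in the appendices.

## 2 Literature Review

The closest work is on meta BO with an unknown GP prior. Wang, Kim and Kaelbling (2018) and Wang et al. (2024) state regret bounds for finite domains or a finite set of basis functions. Both require $N>T$, and both bound regret by information gain rather than comparing with the Bayes-optimal policy. Fan et al. (2024) prove consistency of pre-training for parametric stationary kernels. Lin et al. (2026) prove that nonparametric empirical GPs converge as the number of sample paths grows.

Another line of work adapts to an unknown prior during optimization. It treats unknown lengthscales (Berkenkamp et al., 2019), a finite list of candidate priors (Ziomek et al., 2024), or the variance and lengthscale of a Matérn kernel (H. Wang, 2026). In our setting the whole spectral measure and the whole mean function are unknown. Simchowitz et al. (2021) bound the loss from a misspecified prior by its total variation error. Proposition 8 shows that this route needs $\Omega(T)$ tasks even under stationarity.

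It is known that few sample paths suffice to estimate a Toeplitz covariance in operator norm; see Eldar et al. (2020) and the references there. Such an estimate does not by itself control the distribution of a long adaptive history. Our frequency decomposition uses the classical fact that band-limited signals on an interval are nearly low-dimensional (Landau and Pollak, 1962), which Eldar et al. also exploit.

Our sampler has several precedents. Peikert (2010) adds a perturbation of complementary covariance in lattice sampling, where the covariance to be complemented is known. Bernoulli factories (Keane and O'Brien, 1994) and sample amplification (Axelrod et al., 2020) simulate distributions that have not been learned. Lou, Bresler and Pananjady (2024) build reductions between statistical models by clipping signed kernels. We use the same device and control the clipped mass by a saddle-point argument.

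## 3 Problem Formulation

**Assumption 1.** The training functions $f_1,\dots,f_N$ and the test function $f$ are i.i.d. samples from $\mathcal{GP}(\mu^*,k^*)$. The mean $\mu^*$ is unknown and need not be constant. The kernel is unknown and stationary: $k^*(x,x')=\kappa(x-x')$.

A query at $x\in\mathfrak X$ returns $f(x)$ plus fresh $\mathcal N(0,\sigma^2)$ noise, where $\sigma$ is known. We study two kinds of domain.

**Assumption 2 (groups).** The domain $\mathfrak X$ is a finite abelian group of size $M$, and $\sigma\ge0$. Each training function is observed exactly at all inputs.

This covers tabular benchmarks, where any recorded noise is part of the table being optimized.

**Assumption 3 (boxes).** The search space is $\mathfrak X=[0,1]^d$, and $\sigma>0$. The training functions are observed with noise $\mathcal N(0,\sigma^2)$ on $\mathfrak X^+=[0,1+\eta]^d$, where $0<\eta\le1$. The training inputs are chosen independently of the functions and the noise. The function $\kappa$ is positive semidefinite on $\mathbb R^d$, with $\kappa(0)\le1$. For known $\alpha\in(0,1]$ and $\Lambda$,
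$$\mathbb E\sup_{x\ne x'\in\mathfrak X^+}\frac{|f(x)-f(x')|^2}{\|x-x'\|_\infty^{2\alpha}}\le\Lambda^2 .$$

We call the training inputs *$h$-dense* if every cube of side $h$ in $\mathfrak X^+$ contains at least $h^{-2}$ inputs of each task. Our task counts depend only logarithmically on $\Lambda$, so lengthscales that are polynomially small in $T$ are allowed.

*Metrics.* A policy makes $T$ adaptive queries and recommends an input $\hat x$. It may be randomized. Its history consists of the queries, the responses and $\hat x$. Its regret is
$$R=\mathbb E\big[\max_{\mathfrak X} f-f(\hat x)\big].$$
Let $R_T^*$ be the infimum of $R$ over policies that know the true prior. Write $\operatorname{osc}f=\max_{\mathfrak X} f-\min_{\mathfrak X} f$, and put
$$w=\mathbb E\max_{\mathfrak X}(f-\mu^*),\qquad \Delta=\mathbb E\operatorname{osc}f .$$
For a learned policy, expectations include the training data.

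*Notations.* On a finite domain we identify functions with vectors and kernels with matrices. We write $w(K)$ for the expected maximum of $\mathcal N(0,K)$. By Jensen's inequality, $K\preceq K'$ implies $w(K)\le w(K')$. Two random objects are *$\delta$-close* if their laws are within total variation distance $\delta$. The constants $c,C>0$ are absolute, except that under Assumption 3 they may depend on $d$ and $\alpha$.

## 4 Pre-training a Prior and a Padding Function

In this section the domain is finite and the true prior is $\mathcal N(\mu,K)$.

### 4.1 Pre-training Objective

**Definition 1.** A random triple $(\hat\mu,\hat K,g)$, independent of the test function, is *$\varepsilon$-exact* if

1. $K\preceq\hat K\preceq(1+\varepsilon)K$ almost surely;
2. $\mathbb E\operatorname{osc}(\hat\mu-\mu)\le\varepsilon\,w(K)$;
3. given $(\hat\mu,\hat K)$, we have $g\sim\mathcal N(\hat\mu-\mu,\hat K-K)$.

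The third condition gives $f+g\sim\mathcal N(\hat\mu,\hat K)$ conditionally on the pre-trained prior. The first two ensure that optimizing $f+g$ is nearly as good as optimizing $f$. Our objective is to output a triple that is $\delta$-close to an $\varepsilon$-exact one.

### 4.2 Sampling the Missing Covariance

Suppose we have $z_1,\dots,z_m\sim\mathcal N(0,\Sigma)$ in $\mathbb R^r$, with $\Sigma\prec I$ unknown. We want one sample from $\mathcal N(0,I-\Sigma)$. Formally, $\mathrm i z_1$ has covariance $-\Sigma$, which suggests shifting the standard Gaussian density in an imaginary direction.

Let $\varphi(x)=(2\pi)^{-r/2}e^{-x^\top x/2}$ for $x\in\mathbb C^r$, and let $W=\frac1m\sum_i z_iz_i^\top$. Let $u$ consist of the first $r$ coordinates of a uniform unit vector in $\mathbb R^m$. Define
$$q_W(x)=\mathbb E_u\,\varphi\big(x+\mathrm i\sqrt m\,W^{1/2}u\big),\qquad x\in\mathbb R^r. \tag{1}$$
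This function is real and integrates to one, but it can be negative. The procedure $\mathrm{Complement}(z_1,\dots,z_m)$ returns a draw from the density proportional to $\max(q_W,0)$.

**Lemma 2.** Let $0<\varepsilon\le1/20$, $0<\delta<1$, and $2\varepsilon I\preceq I-\Sigma\preceq6\varepsilon I$. If the $z_i$ are i.i.d. $\mathcal N(0,\Sigma)$ and
$$m\ge C\varepsilon^{-2}\big(r\log(1/\varepsilon)+\log(1/\delta)\big),$$
then the output of Complement is $\delta$-close to $\mathcal N(0,I-\Sigma)$.

The proof is in Appendix A. The logarithmic dependence on $\delta$ lets us take a union bound over all frequencies.

### 4.3 Priors Made of Small Blocks

Suppose that
$$K=\sum_{j=1}^J E_j\Sigma_jE_j^\top, \tag{2}$$
where each $E_j$ is a known matrix with at most $r$ columns and each $\Sigma_j\succeq0$ is unknown. A *block sample* consists of one draw from $\mathcal N(\mu,K)$ and one draw from each $\mathcal N(0,\Sigma_j)$, all independent. In §5 we obtain a block sample from a constant number of stationary training functions.

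**Algorithm 1** (pre-training from $2m$ independent block samples).

1. From the first $m$ samples, compute the average $\hat\mu$ of the $\mathcal N(\mu,K)$ draws and the second-moment matrix $\hat\Sigma_j$ of each block.
2. Set $C_j=(1+5\varepsilon)\hat\Sigma_j$ and $\hat K=\sum_jE_jC_jE_j^\top$.
3. In the other $m$ samples, let $\bar f$ be the average of the $\mathcal N(\mu,K)$ draws, and let $z_{j1},\dots,z_{jm}$ be the draws of block $j$.
4. Working in the range of $C_j$, set
$$g_j=C_j^{1/2}\,\mathrm{Complement}\Big(\big(\sqrt{1+1/m}\;C_j^{-1/2}z_{ji}\big)_{i\le m}\Big).$$
5. Return $\hat\mu$, $\hat K$ and $g=\hat\mu-\bar f+\sum_jE_jg_j$.

**Proposition 3.** Let $\varepsilon\le1/20$ and $m\ge C\varepsilon^{-2}\big(r\log(1/\varepsilon)+\log(J/\delta)\big)$. Then the output of Algorithm 1 is $\delta$-close to a $7\varepsilon$-exact triple.

*Proof.* Since $m\ge r$, the matrices $C_j$ and $\Sigma_j$ have the same range almost surely. By Gaussian covariance concentration (fact F1 in the appendices), with probability at least $1-\delta/2$,
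$$(1-\varepsilon)\Sigma_j\preceq\hat\Sigma_j\preceq(1+\varepsilon)\Sigma_j\quad\text{for all }j .$$
Condition on a first half of the data for which this holds. Then $K\preceq\hat K\preceq(1+7\varepsilon)K$. The inputs to Complement have a covariance with eigenvalues in
$$\left[\frac1{(1+5\varepsilon)(1+\varepsilon)},\ \frac{1+1/m}{(1+5\varepsilon)(1-\varepsilon)}\right]\subset[1-6\varepsilon,\,1-2\varepsilon].$$
By Lemma 2, the $g_j$ are jointly $\delta/2$-close to independent vectors with laws $\mathcal N(0,C_j-(1+1/m)\Sigma_j)$. They are independent of $\bar f$. After this replacement, $g$ is Gaussian with mean $\hat\mu-\mu$ and covariance
$$K/m+\hat K-(1+1/m)K=\hat K-K .$$
On the exceptional event, replace the output by $(\hat\mu,K,\hat\mu-\mu)$. The modified triple satisfies conditions 1 and 3. It satisfies condition 2 because $\mathbb E\operatorname{osc}(\hat\mu-\mu)=2w(K)/\sqrt m$. ∎

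## 5 Bayesian Optimization with Padded Objectives

A *BO algorithm* $A$ maps a Gaussian prior to a policy. Examples include GP-UCB, expected improvement, Thompson sampling and Bayes-optimal planning.

**Algorithm 2** (padded BO).

1. Pre-train $(\hat\mu,\hat K,g)$, and give the prior $\mathcal N(\hat\mu,\hat K)$ to $A$.
2. For $t=1,\dots,T$, let $A$ choose $x_t$, observe $y_t$ on the test function, and pass $y_t+g(x_t)$ to $A$.
3. Return the recommendation of $A$.

The algorithm $A$ sees only the prior and the padded responses. It does not see $g$ or the training data.

### 5.1 From Exact Triples to Regret

Let $R(A)$ be the regret of Algorithm 2 on the original test function $f$. Let $\hat R(A)$ be the regret of $A$ when the objective is really drawn from the pre-trained prior. We say that pre-training has the *$(\varepsilon,\delta)$-guarantee at horizon $T$* if the following hold for every $A$.

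- **(G1) Calibration.** The pre-trained prior and the padded history are jointly $\delta$-close to the same prior and the history of $A$ on a function drawn from it.
- **(G2) Transfer.** $R(A)\le\mathbb E\hat R(A)+\varepsilon w+\delta(1+\Delta)$.
- **(G3) Near optimality.** If $A$ is Bayes-optimal for the prior it receives, then $R(A)\le R_T^*+\varepsilon w+\delta(1+\Delta)$.

In (G3), both policies have exactly $T$ queries.

**Proposition 4.** On a finite domain, suppose that the pre-trained triple is $\delta$-close to an $\varepsilon$-exact triple, where $\varepsilon\le1$. Then it has the $(3\varepsilon,5\delta)$-guarantee for every $T$ and every $\sigma\ge0$.

The proof is in Appendix B. The padding has size about $\sqrt\varepsilon$ relative to $f-\mu$, but the loss is only of order $\varepsilon$. The reason is that the recommendation depends on $g$ only through $f+g$.

### 5.2 Case Study: Finite Groups

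**Theorem 5.** Suppose Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1/2]$. If
$$N\ge C\varepsilon^{-2}\log\frac{M}{\varepsilon\delta},$$
then one pre-training procedure has the $(\varepsilon,\delta)$-guarantee for all $T$ and all $\sigma\ge0$.

*Proof.* Every character of $\mathfrak X$ is an eigenvector of the real symmetric matrix $K$. The real and imaginary parts of the characters therefore give a fixed real orthonormal basis $e_1,\dots,e_M$ with $K=\sum_js_je_je_j^\top$. This is (2) with $r=1$ and $J=M$.

For two training functions, the numbers $e_j^\top(f_i-f_{i'})/\sqrt2$ are independent with laws $\mathcal N(0,s_j)$. A third training function completes a block sample. Take $N=6m$, apply Proposition 3 with parameters $(\varepsilon/21,\delta/5)$, and then apply Proposition 4. ∎

For example, a stationary kernel on the hypercube $\mathbb Z_2^d$ has $2^d$ free parameters. At fixed accuracy, $O(d)$ training functions suffice for every horizon.

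### 5.3 Regret Bounds on Continuous Domains

On a box, no fixed basis diagonalizes all stationary kernels. We instead pass the training functions through a bank of band-pass filters whose power responses sum to one. Each filtered function nearly lies in a known space of polylogarithmic dimension, and well-separated bands are nearly independent. The margin $\eta$ provides room for the filters. The outputs $\hat\mu,\hat K,g$ are constant on the cells of a fine grid.

**Theorem 6.** Suppose Assumptions 1 and 3 hold, and let $\varepsilon,\delta\in(0,1/2]$. Put
$$S=\max\{T,\ \Lambda,\ \sigma,\ 1/\sigma,\ 1/\eta,\ 1/\varepsilon,\ 1/\delta\}.$$
There is a constant $C=C(d,\alpha)$ with the following property. If the training inputs are $h$-dense for some $h\le S^{-C}$, and
$$N\ \ge\ C\,\frac{\log(1/\varepsilon)}{\varepsilon^2}\left(\frac{\log S}{\eta}\right)^{d},$$
then there is a pre-training procedure with the $(\varepsilon,\delta)$-guarantee at horizon $T$.

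The proof is in Appendix C. Up to logarithmic factors and the failure term, the excess over the Bayes-optimal regret is $w/\sqrt N$. This is the size of the error of the sample mean alone. The spectral measure may have atoms and gaps, and there is no assumption on conditioning.

For a bound in terms of information gain, the term $\varepsilon w$ can be removed. Let
$$\rho_T=\sup_{X\in\mathfrak X^T}\tfrac12\log\det\big(I+\sigma^{-2}k^*(X,X)\big).$$

**Corollary 7.** Use the pre-training of Theorem 6 with $\varepsilon=1/2$, so that $N=O((\eta^{-1}\log S)^d)$ suffices. At each step, query a grid point of largest posterior variance under the pre-trained prior. Recommend a maximizer of $\hat\mu_T-g$, where $\hat\mu_T$ is the posterior mean given the padded responses. Then
$$R\le C\sqrt{\frac{(1+\sigma^2)\,\rho_T\log S}{T}}+\delta(1+\Delta).$$

This is the $\sqrt{\rho_T/T}$ rate that Wang et al. (2024) sought on continuous domains, here in expectation and for a different acquisition rule. It has no additive term of order $\sigma$, and it does not require $N>T$. The rule is maximum variance reduction (Vakili et al., 2021).

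### 5.4 Lower Bounds

**Proposition 8.** The following hold with a known zero mean, no noise, and fully observed training functions.

(a) *An estimated prior alone is not calibrated.* On $\mathbb Z_2^d$ with $M=2^d$, for every estimator $\hat P$ of the prior there is a stationary $K$ with
$$\mathbb E\,\mathrm{TV}\big(\hat P,\mathcal N(0,K)\big)\ge\tfrac12\big(1-e^{-M/(144N)}\big).$$

(b) *Exact triples need a logarithm.* On $\mathbb Z_2^d$ with $M\ge4$, achieving $K\preceq\hat K\preceq(1+\varepsilon)K$ with probability $3/4$ for all stationary $K$ requires $N\ge\frac14\varepsilon^{-2}\log M$.

(c) *Stationarity matters.* Let $T$ be large and $N\le T/16$. On a domain of size $T+T^{64}$, every learner has regret at least $R_T^*+w/3$ for some Gaussian prior.

(d) *On a lattice interval, the margin matters for exact triples.* Let $n$ be large, and let the training functions be observed only on $\{0,\dots,n-1\}$. Achieving $K\preceq\hat K\preceq1.1K$ with probability $3/4$, for all Toeplitz $K$ of condition number $O(n^4)$, requires $N\ge cn$.

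The proofs are in Appendix D. With $T=M$, part (a) shows that (G1) without padding requires $N=\Omega(T)$ for small $\delta$. By Pinsker's inequality, so does making the KL pre-training loss small. Part (c) and Theorem 5 give an exponential separation on domains of the same size: $\Omega(T)$ tasks in general, and $O(\log T)$ under stationarity at fixed $\varepsilon$ and $\delta$.

## 6 Discussion

*The meaning of calibration.* The statement (G1) concerns an algorithm that sees the pre-trained prior and the padded responses. It averages over the part of the training data used to generate $g$. It does not hold conditionally on the whole training set.

*The additive error.* The comparison (G3) is most informative when the search space is large relative to the budget, so that $R_T^*$ is not much smaller than $w$. When $R_T^*$ is very small, Corollary 7 can be stronger. We do not prove a multiplicative comparison with $R_T^*$.

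*Data and computation.* We count tasks. On a box, each task carries a number of datapoints polynomial in $S$, and the task count is exponential in $d$. We give no running-time bound, and (G3) assumes Bayes-optimal planning. The statements (G1) and (G2) apply to practical acquisition functions as well.

*Other open problems.* Parts (b) and (d) of Proposition 8 restrict exact triples, but they do not restrict every method of achieving low regret. We do not know whether (G3) needs the logarithmic factors or the margin. It would also be useful to construct block samples for kernels that are only locally stationary.

## 7 Conclusion

For stationary kernels on finite abelian groups, and on fixed-dimensional boxes with Hölder paths and a training margin, polylogarithmically many densely observed tasks support near-Bayes-optimal optimization. Such data can be too few to learn the prior in total variation. They are enough to generate a small perturbation of the objective under which the learned prior is correct, up to a prescribed failure probability.

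## Appendices

We use Pinsker's and Fano's inequalities, Herglotz's theorem, and the following standard facts.

- **F1** (Vershynin, 2018, Theorem 4.6.1). Let $W$ be the second-moment matrix of $m$ i.i.d. draws from $\mathcal N(0,\Sigma)$ in $\mathbb R^r$. If $\varepsilon\le1$ and $m\ge Cr/\varepsilon^2$, then $(1-\varepsilon)\Sigma\preceq W\preceq(1+\varepsilon)\Sigma$ with probability at least $1-2e^{-cm\varepsilon^2}$.
- **F2** (Devroye et al., 2018). For $A,B\succ0$, we have $\mathrm{TV}(\mathcal N(a,A),\mathcal N(a,B))\le\frac32\|A^{-1/2}(B-A)A^{-1/2}\|_F$. Also, by Pinsker's inequality, $\mathrm{TV}(\mathcal N(a,s^2I),\mathcal N(a',s^2I))\le|a-a'|/(2s)$.
- **F3** (Powers and Størmer, 1970). For $A,B\succeq0$, we have $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_{\rm tr}$.
- **F4** (Fejér–Riesz). An even nonnegative trigonometric polynomial of degree at most $D$ equals $|\sum_{t=0}^D\psi(t)e^{\mathrm i\omega t}|^2$ for some real coefficients $\psi(t)$.

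### A Proof of Lemma 2

We first show that $q_W$ is an unbiased estimate of the target density. We then bound its negative mass in three cases: atypical $W$, typical $W$ with small $x$, and typical $W$ with large $x$.

Put $a=m/2$. Let $\theta>0$ be a small absolute constant, fixed in Steps 2 and 4. Taking $C$ large in the lemma ensures $r\le\theta a\varepsilon^2$. In particular, $a\ge1/\theta$.

**Step 1: unbiasedness.** For real $z$ and $t$,
$$\int e^{\mathrm it^\top x}\varphi(x+\mathrm iz)\,dx=e^{-|t|^2/2+t^\top z},\qquad\int|\varphi(x+\mathrm iz)|\,dx=e^{|z|^2/2}. \tag{3}$$
So $\int q_W=1$, and $q_W$ is real because $u$ is symmetric.

The law of the $m\times r$ data matrix is invariant under orthogonal maps on the left. Hence $(W,z_1)$ has the same law as $(W,\sqrt m\,W^{1/2}u)$, with $u$ independent of $W$. Moreover $\mathbb Ee^{|z_1|^2/2}=\det(I-\Sigma)^{-1/2}<\infty$. By (3) and Fubini's theorem, $\mathbb Eq_W$ has Fourier transform $e^{-t^\top(I-\Sigma)t/2}$. It is therefore the density of $\mathcal N(0,I-\Sigma)$.

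Write $q_W=q^+-q^-$ for the positive and negative parts. Since $\int q^+=1+\int q^-$, we have $\|q^+/\!\int q^+-q_W\|_1=2\int q^-$. The total variation error of the sampler is thus at most $\mathbb E\int q^-$. It suffices to prove
$$\mathbb E\int q^-\le C\varepsilon^{-r/2}e^{-cm\varepsilon^2}. \tag{4}$$

**Step 2: atypical samples.** Let $\mathcal B=\{\|W-\Sigma\|>\varepsilon\}$. By (3),
$$\mathbb E\Big[1_{\mathcal B}\int|q_W|\Big]\le\mathbb E\big[1_{\mathcal B}\,e^{|z_1|^2/2}\big]=\det(I-\Sigma)^{-1/2}\,\mathbb P'(\mathcal B).$$
Under $\mathbb P'$, the vector $z_1$ is centered Gaussian with covariance $\Sigma(I-\Sigma)^{-1}\preceq I/(2\varepsilon)$, and the other samples are unchanged. We have
$$\|W-\Sigma\|\le\frac{|z_1|^2+1}{m}+\Big\|\frac1{m-1}\sum_{i\ge2}z_iz_i^\top-\Sigma\Big\|.$$
For small $\theta$, each term exceeds $\varepsilon/2$ with $\mathbb P'$-probability at most $2e^{-cm\varepsilon^2}$. This follows from a $\chi_r^2$ tail bound for the first term and from F1 for the second. The determinant factor is at most $\varepsilon^{-r/2}$, so $\mathcal B$ contributes at most the right side of (4).

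From now on, fix $W$ outside $\mathcal B$ and use its eigenbasis. Its eigenvalues satisfy $\varepsilon\le1-\lambda_j\le7\varepsilon$.

**Step 3: a contour integral.** The even moments of $u_1$ are $\mathbb Eu_1^{2k}=(2k)!\,\Gamma(a)/(4^kk!\,\Gamma(a+k))$. Therefore
$$\mathbb E_u\,e^{\sqrt m\,t^\top W^{1/2}u}=\sum_{k\ge0}\frac{(t^\top Wt/2)^k}{k!}\,\frac{a^k\,\Gamma(a)}{\Gamma(a+k)}.$$
Laplace's formula for $1/\Gamma$ gives, for $\zeta=\zeta_0+\mathrm is$ and any $\zeta_0>0$,
$$\frac{a^k\,\Gamma(a)}{\Gamma(a+k)}=c_a\int_{\mathbb R}e^{a\zeta}\zeta^{-a-k}\,ds,\qquad c_a=\frac{\Gamma(a)\,a^{1-a}}{2\pi}\le\sqrt a\,e^{-a}.$$
The last inequality is Stirling's bound. Summing the series shows that the Fourier transform of $q_W$ is
$$c_a\int e^{a\zeta}\zeta^{-a}\,e^{-t^\top(I-W/\zeta)t/2}\,ds .$$
For $\zeta_0>\max_j\lambda_j$, the integrand is absolutely integrable in $(s,t)$. Fourier inversion yields
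$$q_W(x)=c_a\,\varphi(x)\int_{\mathbb R}e^{a(\zeta-\log\zeta)+H(\zeta)}\,ds, \tag{5}$$
where
$$H(\zeta)=-\frac12\sum_{j=1}^r\Big[\log\Big(1-\frac{\lambda_j}\zeta\Big)+\frac{\lambda_jx_j^2}{\zeta-\lambda_j}\Big].$$

**Step 4: positivity when $|x|^2\le\theta a\varepsilon^3$.** On the half-plane $\operatorname{Re}\zeta\ge1-\varepsilon/2$, each of $|\zeta|$, $|\zeta-\lambda_j|$ and $|1-\lambda_j/\zeta|$ is at least $\varepsilon/2$. Also $\operatorname{Re}(\zeta-\lambda_j)^{-1}\ge0$. On this half-plane we obtain
$$|H'|\le\frac{2r}\varepsilon+\frac{2|x|^2}{\varepsilon^2}\le4\theta a\varepsilon,\qquad|H''|\le\frac{4r}{\varepsilon^2}+\frac{8|x|^2}{\varepsilon^3}\le12\theta a,$$
and $\operatorname{Re}H\le\frac r2\log\frac2\varepsilon\le\theta a$. At its real points we also have $H\ge-|x|^2/\varepsilon\ge-\theta a$.

The derivative of the exponent in (5) is $a(1-1/\zeta)+H'(\zeta)$. If $\theta<1/12$, it is negative at $1-\varepsilon/2$ and positive at $1+\varepsilon/2$. Choose $\zeta_0$ to be a zero between these points, and substitute $s=\zeta_0v/\sqrt a$. Then $q_W(x)$ is a positive multiple of
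$$\int_{\mathbb R}\exp\Big(\mathrm i\sqrt a\,v-a\log\big(1+\mathrm iv/\sqrt a\big)\Big)\,e^{\varrho(v)}\,dv, \tag{6}$$
where $\varrho(v)=H(\zeta_0+\mathrm is)-H(\zeta_0)-\mathrm isH'(\zeta_0)$. The bounds above give
$$|\varrho(v)|\le7\theta v^2,\qquad\operatorname{Re}\varrho(v)\le2\theta a .$$

The first factor in (6) has modulus $(1+v^2/a)^{-a/2}$ and tends pointwise to $e^{-v^2/2}$ as $a\to\infty$. On $|v|\le\sqrt a$, its modulus is at most $e^{-v^2(\log2)/2}$, and $|e^{\varrho}-1|\le e^{7\theta v^2}-1$. The region $|v|>\sqrt a$ contributes at most $e^{2\theta a}\,2^{1-a/2}\pi\sqrt a$ in absolute value.

Since $a\ge1/\theta$, dominated convergence shows that (6) tends to $\sqrt{2\pi}$ as $\theta\to0$, uniformly in all other parameters. We fix $\theta$ small enough that (6) is always positive. Thus $q_W(x)>0$ in this case.

**Step 5: the region $|x|^2>\theta a\varepsilon^3$.** Use (5) with $\zeta_0=1$. For all $s$, we have $|e^H|\le\varepsilon^{-r/2}$. For $|s|\le\varepsilon$,
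$$\operatorname{Re}\frac{\lambda_j}{\zeta-\lambda_j}=\frac{\lambda_j(1-\lambda_j)}{(1-\lambda_j)^2+s^2}\ge\frac1{28\varepsilon},$$
so $|e^H|\le\varepsilon^{-r/2}e^{-\theta a\varepsilon^2/56}$. The remaining factor $c_a|e^{a\zeta}\zeta^{-a}|$ is at most $\sqrt a\,(1+s^2)^{-a/2}$. Its integral is at most $C$ over $\mathbb R$, and at most $Ce^{-a\varepsilon^2/8}$ over $|s|>\varepsilon$. Hence
$$|q_W(x)|\le C\varepsilon^{-r/2}e^{-ca\varepsilon^2}\varphi(x)$$
in this region. Integrating in $x$ and combining with Steps 2 and 4 proves (4). ∎

### B Proof of Proposition 4

We first treat an exact triple. Condition on $(\hat\mu,\hat K)$, and put
$$b=\hat\mu-\mu,\qquad D=\hat K-K,\qquad F=f+g\sim\mathcal N(\hat\mu,\hat K).$$
All inverses are taken on the common range of $K$ and $\hat K$. The matrix $D_0=K^{-1/2}DK^{-1/2}$ satisfies $0\preceq D_0\preceq\varepsilon I$. The padded run is exactly a run of $A$ on $F$.

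**From the model to the truth.** Given $F$, the recommendation $\hat x$ is independent of $g$. Gaussian conditioning gives
$$\mathbb E[g\mid F]=b+D\hat K^{-1}(F-\hat\mu).$$
The last term has covariance $K^{1/2}D_0(I+D_0)^{-1}D_0K^{1/2}\preceq\varepsilon^2K$. Its expected maximum is at most $\varepsilon w$, so
$$\mathbb Ef(\hat x)\ge\mathbb EF(\hat x)-\max b-\varepsilon w. \tag{7}$$
By Jensen's inequality, $\mathbb E\max F\ge\mathbb E\max f+\min b$. Therefore the conditional regret of the padded run is at most
$$\hat R(A)+\operatorname{osc}b+\varepsilon w. \tag{8}$$

**From the truth to the model.** Let $\pi$ be any policy for the true prior, with expected reward $V$. Put $\lambda=(1+\varepsilon)^{-1/2}$, so that $\lambda^2\hat K\preceq K$. Draw an independent $g'\sim\mathcal N(0,K-\lambda^2\hat K)$, and set
$$f'=\mu+\lambda(F-\hat\mu)+g'\sim\mathcal N(\mu,K).$$
One noisy query of $F$ gives a query of $f'$ with noise variance $\lambda^2\sigma^2$. Adding independent noise raises this variance to $\sigma^2$. So there is a policy for $F$ that runs $\pi$ on $f'$.

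Its recommendation $\hat x'$ is independent of $F$ given $f'$. Moreover,
$$\mathbb E[F-f'\mid f']=b+(\lambda\hat K-K)K^{-1}(f'-\mu).$$
The eigenvalues of $\lambda(I+D_0)-I$ lie in $[\lambda-1,\lambda^{-1}-1]\subset[-\varepsilon/2,\varepsilon/2]$. The last term therefore has covariance at most $\varepsilon^2K/4$, and
$$\mathbb EF(\hat x')\ge V+\min b-\varepsilon w/2 .$$
This policy uses the true prior, but we only need its existence: the Bayes-optimal policy for $F$ does at least as well. Take the supremum over $\pi$ and use (7). For Bayes-optimal $A$, the conditional regret is at most
$$R_T^*+\operatorname{osc}b+\tfrac32\varepsilon w. \tag{9}$$

**Approximate triples.** Couple the actual triple with an exact one so that they differ only on an event $\mathcal E$ of probability at most $\delta$. Both are independent of the test function.

Replacing the actual triple by the exact one changes the joint law in (G1) by at most $\delta$. Changing the marginal law of the prior back costs another $\delta$. This proves (G1).

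Given any triple, the regret of the padded run lies in $[0,\Delta]$. So the replacement changes $R(A)$ by at most $\delta\Delta$. Taking expectations in (9), with $\mathbb E\operatorname{osc}b\le\varepsilon w$, proves (G3).

For (G2), we must also compare $\hat R(A)$ under the two priors. Jensen's inequality gives $\operatorname{osc}\mu\le\Delta$, and hence $2w=\mathbb E\operatorname{osc}(f-\mu)\le2\Delta$. Under the exact prior,
$$\hat R(A)\le\operatorname{osc}\mu+\operatorname{osc}b+2\sqrt2\,w\le4\Delta+\operatorname{osc}b .$$
The event $\mathcal E$ thus contributes at most $4\delta\Delta+\varepsilon w$ to its expectation. Together with (8), this gives $R(A)\le\mathbb E\hat R(A)+3\varepsilon w+5\delta\Delta$ for the actual triple. ∎

### C Proofs of Theorem 6 and Corollary 7

#### C.1 Block Samples on a Box

For an integer $n$, let $G=\{0,\dots,n-1\}^d$ and $M=n^d$. We identify $v\in G$ with $v/n$ and extend grid functions to be constant on cells. Let $\mu$ and $K$ be the true mean and covariance on $G$.

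**Lemma 9.** Suppose Assumptions 1 and 3 hold. Let $\tau\le1/2$ satisfy $\Lambda,\sigma,1/\eta\le1/\tau$. There is a grid with $M\le\tau^{-C}$, and there are $J\le2M$ known matrices $E_j$ with at most $r\le C(\eta^{-1}\log(1/\tau))^d$ columns each, with the following property. For every admissible prior there are $\Sigma_j\succeq0$ such that $K'=\sum_jE_j\Sigma_jE_j^\top$ satisfies:

(a) $\|K'-K\|_{\rm tr}\le\tau^2/4$, and $f$ can be coupled with $f'\sim\mathcal N(\mu,K')$ so that $\mathbb E\|f-f'\|_\infty^2\le\tau^2$ on $\mathfrak X$.

(b) If the inputs are $h$-dense with $h\le\tau^C$, then the data of $1+2\cdot3^d$ training functions can be converted, without knowledge of the prior, into an object that is $\tau$-close to a block sample for $\mathcal N(\mu,K')$.

*Proof.* **Parameters.** For large constants $c_1$ and $c_2$, set
$$n=\lceil\tau^{-c_1}\rceil,\qquad\varsigma=\frac{\tau}{c_2M},\qquad\gamma=\varsigma^6 .$$
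Let $\ell$ be the least integer with $(2n+1)4^{-\ell}\le\gamma^2$, so $\ell=O(\log(1/\tau))$. Put $L=\lfloor\eta n/\ell\rfloor$ and $\beta=2\pi/L$. We choose $c_2$ large in terms of $d$. We then choose $c_1$ large enough that $L\ge2$ and $\Lambda n^{-\alpha}\le\tau/2$.

**Filters.** On $[-\pi,\pi]$, define
$$Q(\omega)=\left|\frac{\sin(L\omega/2)}{L\sin(\omega/2)}\right|^{2\ell}.$$
This is an even nonnegative trigonometric polynomial of degree at most $\eta n$. Its Fourier coefficients are bounded by its mean, and $Q(0)=1$, so $\int Q\ge2\pi/(2n+1)$. Also $Q(\omega)\le4^{-\ell}$ for $|\omega|\ge\beta$. The probability density $\bar Q=Q/\int Q$ therefore has mass at most $\gamma^2$ on $|\omega|\ge\beta$.

For $0\le j\le\lfloor L/2\rfloor$, let $P_j$ be the circular convolution of $\bar Q$ with the indicator of $\{j\beta\le|\omega|<(j+1)\beta\}$. The $P_j$ are even and nonnegative, and they sum to one. Each satisfies $P_j\le\gamma^2$ outside
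$$I_j=\{(j-1)\beta<|\omega|<(j+2)\beta\}.$$
By F4, $P_j=|\hat\psi_j|^2$ for a real filter $\psi_j$ supported on $\{0,\dots,\lfloor\eta n\rfloor\}$.

From now on, $j$ is a $d$-dimensional multi-index, and $\psi_j$, $P_j$ and $I_j$ are the corresponding products. There are at most $M$ bands. We still have $\sum_jP_j=1$, and $P_j\le\gamma^2$ outside $I_j$. Divide the bands into $3^d$ classes according to $j$ modulo 3. Within a class, the sets $I_j$ are disjoint.

Let $Z$ be a centered stationary Gaussian process on $\mathbb Z^d$ with covariance $\kappa((v-v')/n)$. By Herglotz's theorem it has a spectral measure $\nu$ of mass $\kappa(0)\le1$. For $v\in G$, define
$$Y_j(v)=\sum_t\psi_j(t)\,Z(v+t).$$
This uses $Z$ only on a set $G^+$ of at most $2^dM$ lattice points, all of which correspond to points of $\mathfrak X^+$. We have
$$\operatorname{Cov}\big(Y_j(v),Y_{j'}(v')\big)=\int e^{\mathrm i\omega^\top(v-v')}\,\hat\psi_j\overline{\hat\psi_{j'}}\,d\nu .$$
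It follows that $\sum_j\operatorname{Cov}Y_j=K$ and $\mathbb E|Y_j|^2\le M$. For distinct bands in the same class, every cross-covariance is at most $\gamma$ in absolute value.

**Low dimension.** First let $d=1$. A frequency $\omega\in I_j$ has the form $\pm(j+\frac12)\beta+\xi$ with $|\xi|\le3\beta/2$. Since $L\ge\eta n/(2\ell)$, we have $|\xi v|\le6\pi\ell/\eta$ on $G$. Put $D=\lceil12\pi e\ell/\eta\rceil$. The Taylor polynomial of $e^{\mathrm i\xi v}$ of degree $D-1$ has error at most $(e|\xi v|/D)^D\le2^{-D}\le\gamma$.

Let $U_j$ be the real span of $v^k\cos((j+\frac12)\beta v)$ and $v^k\sin((j+\frac12)\beta v)$ for $k<D$. For general $d$, take tensor products, so that $\dim U_j\le(2D)^d$. For $\omega\in I_j$, the vector $e_\omega=(e^{\mathrm i\omega^\top v})_{v\in G}$ is within sup-distance $2^d\gamma$ of the complexification of $U_j$.

Let the columns of $E_j$ be an orthonormal basis of $U_j$, and let $\Pi_j=E_jE_j^\top$. Treating $I_j$ and its complement separately gives
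$$\mathbb E|(I-\Pi_j)Y_j|^2=\int|(I-\Pi_j)e_\omega|^2P_j\,d\nu\le4^dM\gamma^2 .$$
By the Cauchy–Schwarz inequality,
$$\|\operatorname{Cov}Y_j-\Pi_j(\operatorname{Cov}Y_j)\Pi_j\|_F\le2^{d+1}M\gamma. \tag{10}$$

**The blocks.** Let $X_j=E_j^\top Y_j+\varsigma^2\xi_j$, where the $\xi_j$ are independent standard Gaussian vectors. Set $\Sigma_j=\operatorname{Cov}X_j\succeq\varsigma^4I$. Add $M$ one-dimensional blocks, one for each coordinate vector, with known variance $\varsigma^2$. These extra blocks can be sampled exactly. By (10), the resulting matrix $K'$ satisfies
$$\|K'-K-\varsigma^2I\|_F\le2^{d+1}M^2\gamma+M^{3/2}\varsigma^4\le2^{d+2}M^2\varsigma^4. \tag{11}$$

**Proof of (a).** By (11),
$$\|K'-K\|_{\rm tr}\le M\varsigma^2+2^{d+2}M^{5/2}\varsigma^4\le\tau^2/4 .$$
Write $f|_G=\mu+K^{1/2}\xi$ with $\xi$ standard Gaussian, and put $f'=\mu+K'^{1/2}\xi$. By F3, $\mathbb E|f|_G-f'|^2\le\tau^2/4$. Rounding to the grid adds at most $\Lambda n^{-\alpha}\le\tau/2$ to the root mean square sup-norm error.

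**Proof of (b).** Estimate each training function at each point of $G^+$ by averaging its observations in a cube of side $h$ that contains the point. The root mean square error is at most $\Lambda h^\alpha+\sigma h$. This is at most $\varsigma^3$ when $h\le\tau^C$.

For each class of bands, use a fresh pair of training functions and take $Z=(f_i-f_{i'})/\sqrt2$. Compute the $X_j$ of that class from the estimated values. Since $\sum_jP_j=1$, Parseval's identity shows that filtering and projecting do not increase the total squared error. By F2 and the added noise $\varsigma^2\xi_j$, the use of estimated values costs at most $2^d\sqrt M\varsigma$ in total variation.

With exact values, the off-diagonal blocks of the joint covariance of the class have total Frobenius norm at most $M^2\gamma$. By F2, the $X_j$ of the class are within $\frac32M^2\gamma/\varsigma^4=\frac32M^2\varsigma^2$ of being independent.

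Finally, take one more estimated training function on $G$ and add $\mathcal N(0,\varsigma^2I)$ noise. By F2 and (11), the result is within $\sqrt M\varsigma^2+2^{d+3}M^2\varsigma^2$ of $\mathcal N(\mu,K')$. Since $M\varsigma=\tau/c_2$, all these errors sum to at most $\tau$ for large $c_2$. ∎

#### C.2 Proof of Theorem 6

Apply Lemma 9 with $\tau=S^{-c_3}$, for a large constant $c_3$. Run Algorithm 1 on $2m$ approximate block samples, with $m$ chosen by Proposition 3 for the parameters $(\varepsilon/21,\delta/20)$. Since $\log(J/\delta)=O(\log S)$, the number $2m(1+2\cdot3^d)$ of training functions is within the stated bound.

We have $m\le Cc_3^dS^{2d+3}$, so $2m\tau\le\delta/20$ for large $c_3$. The output is then $\delta/10$-close to an $(\varepsilon/3)$-exact triple for $\mathcal N(\mu,K')$. By Proposition 4, it has the $(\varepsilon,\delta/2)$-guarantee for the test function $f'$. The width of $f'$ is at most $w+\tau$, and its expected oscillation is at most $\Delta+2\tau$.

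It remains to pass from $f'$ to $f$. Fix any policy and condition on the coupled pair $(f,f')$. By the chain rule, the KL divergence between its histories on the two functions is at most $T\|f-f'\|_\infty^2/(2\sigma^2)$. Their total variation distance is therefore at most $\sqrt T\|f-f'\|_\infty/(2\sigma)$, which has expectation at most $\tau\sqrt T/(2\sigma)$.

Since $\mathbb E(\operatorname{osc}f)^2\le\Lambda^2$, the Cauchy–Schwarz inequality shows that the regrets of the policy on $f$ and $f'$ differ by at most
$$2\tau+\frac{\Lambda\tau\sqrt T}{2\sigma}. \tag{12}$$
These bounds hold for every policy. They therefore apply to the padded run given its triple, and also to $R_T^*$. For large $c_3$, all the terms involving $\tau$ sum to at most $\delta/2$. This proves (G1), (G2) and (G3). ∎

#### C.3 Proof of Corollary 7

As above, we may replace $f$ by $f'$ and the triple by an exact one, at a total cost of at most $\delta(1+\Delta)/2$. Condition on the pre-trained prior, which satisfies $\hat K\preceq2K'$. The query sequence $X$ is then fixed.

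Let $s^2$ be the largest final posterior variance. We have
$$f'-(\hat\mu_T-g)=(f'+g)-\hat\mu_T .$$
The right side is a centered Gaussian vector with variances at most $s^2$. The regret is at most its expected oscillation, which is at most $2s\sqrt{2\log M}$.

Every query had posterior variance at least $s^2$ when it was made, and $s^2\le3$. The log-determinant identity of Srinivas et al. (2010, Lemma 5.3) writes $\log\det(I+\sigma^{-2}\hat K_{XX})$ as the sum of $\log(1+\sigma^{-2}s_t^2)$ over these variances $s_t^2$. Hence
$$\frac{Ts^2}{\sigma^2+3}\le\log\det\big(I+\sigma^{-2}\hat K_{XX}\big)\le2\log\det\big(I+\sigma^{-2}K'_{XX}\big)\le4\rho_T+\frac{2T^2\tau^2}{\sigma^2}.$$
The last step uses $K'_{XX}\preceq K_{XX}+T\tau^2I$. Since $\log M=O(\log S)$, the claim follows for large $c_3$. ∎

### D Proof of Proposition 8

**(a)** Let $e_1,\dots,e_M$ be the normalized characters of $\mathbb Z_2^d$. Every matrix $K_s=\sum_js_je_je_j^\top$ with $s_j\ge0$ is stationary. Draw the $s_j$ independently and uniformly from $\{1,1+N^{-1/2}\}$. Let $s'$ be an independent draw from the posterior given the training data.

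The two possible laws of the data at frequency $j$ have KL divergence at most $1/4$, so their total variation distance is below $1/2$. Hence $\mathbb P(s_j\ne s_j')\ge1/4$, and these events are independent across $j$.

The Hellinger affinity of the two one-dimensional Gaussians is at most $1-1/(36N)$. Affinities multiply over coordinates, and total variation is at least one minus the affinity. So
$$\mathbb E\,\mathrm{TV}\big(\mathcal N(0,K_s),\mathcal N(0,K_{s'})\big)\ge1-\Big(1-\frac1{144N}\Big)^M .$$
The pairs $(\hat P,s)$ and $(\hat P,s')$ have the same law. The triangle inequality completes the proof.

**(b)** Consider $K_j=I+2\varepsilon e_je_j^\top$ for $j\le M$. On success, $e_j^\top\hat Ke_j\ge1+2\varepsilon$, while $e_i^\top\hat Ke_i\le1+\varepsilon$ for $i\ne j$. So $\hat K$ identifies $j$. The KL divergence from $\mathcal N(0,K_j)$ to $\mathcal N(0,I)$ is at most $\varepsilon^2$. Fano's inequality gives $N\varepsilon^2\ge\frac34\log M-\log2\ge\frac14\log M$.

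**(c)** Let $f(x)=u_x^\top\xi$ with $\xi\sim\mathcal N(0,I_T)$. For $T$ of the inputs, the $u_x$ are the coordinate vectors. For the other $M'=T^{64}$ inputs, draw the $u_x$ independently from $\mathcal N(0,I_T/T)$. A policy that knows the prior recovers $\xi$ with $T$ queries, so $R_T^*=0$. Averaging over $u$,
$$\mathbb Ew\ge(1-o(1))\sqrt{2\log M'} .$$

Reveal to the learner $\xi$ and the latent vectors of all training functions. Let $\Pi$ project onto the span of the latter. For the $M'$ random inputs, write
$$f(x)=u_x^\top\Pi\xi+u_x^\top(I-\Pi)\xi .$$
The largest positive part of the first terms has expectation at most $\sqrt{N/T}\sqrt{2\log(M'+1)}$. Given the revealed information and the training data, the second terms are i.i.d. centered Gaussians with variance at most $|\xi|^2/T$.

Counting the recommendation, the learner inspects at most $T+1$ of the second terms, and each newly inspected value is a fresh draw. Adding a bound for the $T$ coordinate inputs, its expected reward is at most
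$$\tfrac14\sqrt{2\log(M'+1)}+2\sqrt{2\log(T+2)}=\big(\tfrac12+o(1)\big)\sqrt{2\log M'} .$$
For large $T$, its average regret is therefore at least $\mathbb Ew/3$. Some choice of $u$ gives the claim.

**(d)** Let $e=\mathbf 1/\sqrt n$ and $K_0=I-(1-n^{-4})ee^\top$. Let $\mathcal V$ be the space of vectors $v\perp e$ with $v_i=v_{n-1-i}$. Its dimension is $\lceil n/2\rceil-1$.

For $v\in\mathcal V$ with $|v|\le1/2$, define a symmetric Toeplitz matrix $B_v=(t_{|i-j|})$ by
$$t_0=\sqrt n\,v_0,\qquad t_i=\tfrac12\sqrt n\,(v_i-v_{i-1})\quad(i\ge1).$$
We have $(B_v\mathbf1)_0=\sqrt n\,v_0$ and $(B_v\mathbf1)_i-(B_v\mathbf1)_{i-1}=t_i-t_{n-i}=\sqrt n\,(v_i-v_{i-1})$. Hence $B_ve=v$. Also $\|B_v\|_F\le n^{3/2}$. The Toeplitz matrix $K_v=K_0+n^{-2}B_v$ therefore satisfies
$$K_0^{-1/2}K_vK_0^{-1/2}=I+ve^\top+ev^\top+O(n^{-1/2}),$$
with the error measured in Frobenius norm.

These whitened matrices have eigenvalues in $[\frac12-o(1),\frac32+o(1)]$. So $K_v$ is positive definite with condition number $O(n^4)$, and the KL divergence from $\mathcal N(0,K_v)$ to $\mathcal N(0,K_0)$ is $O(1)$.

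By a volume argument, the ball $|v|\le1/2$ in $\mathcal V$ contains $2^{\dim\mathcal V}$ points at mutual distance at least $1/4$. Their whitened matrices differ by at least $1/4-o(1)$ in operator norm. If one $\hat K$ satisfied the required inequalities for two of them, they would differ by at most $0.15+o(1)$. So a successful $\hat K$ identifies $v$, and Fano's inequality gives $N\ge cn$. ∎
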